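# Sharp convergence rates for weak inverse regression with functional responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the convergence theory of the Weak Inverse Regression Estimator (WIRE) of Li and Song. With a modified regularization, and under their assumptions together with finite fourth moments, the estimator converges at the rate $n^{-\beta/(2\beta+2)}$ for every smoothness index $\beta>0$. The earlier bound requires $\beta>1$ and is never faster than $n^{-2/7}$. Our main result is a finite-sample bound under linearity, coverage, smoothness and moment conditions. In it, the response enters only through the fraction of the variance of the sufficient predictors that the response kernel leaves unexplained, even when the kernel smoother has degrees of freedom proportional to $n$. For sub-Gaussian predictors and polynomially decaying spectra this gives an explicit rate, which we prove to be minimax for the linear response kernel. If the unexplained fraction vanishes polynomially with the regularization, the rate is polynomially faster than the optimal rate of functional sliced inverse regression, and it can be faster than $n^{-1/2}$.

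*MSC subject classifications:* Primary 62G08; secondary 62B05, 62C20.

*Keywords and phrases:* Weak conditional moment, functional central subspace, function-on-function regression, minimax rate.

## 1. Introduction

We study how accurately inverse regression can estimate a functional central subspace when the response may itself be a random function. The predictor $X$ is a random element of a Hilbert space, and the model is
$$Y\perp\!\!\!\perp X\mid \langle h_1,X\rangle,\dots,\langle h_d,X\rangle .$$
The smallest space $\mathcal S_{Y|X}=\mathrm{span}(h_1,\dots,h_d)$ with this property is the central subspace, and the inner products are the sufficient predictors.

Ferré and Yao [10] carried the sliced inverse regression of Li [15] over to this model. Li and Song [14], building on Bura and Cook [3] and Fung et al. [11], replaced slicing by projection onto a reproducing kernel Hilbert space (RKHS) of functions of $Y$. The resulting estimator, WIRE, applies directly to functional responses. Their Theorems 8 and 9 bound its error under a smoothness condition, of index $\beta>1$, on both the predictor and the response. The bound stops improving at $\beta=2$ and is never faster than $n^{-2/7}$.

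Two later developments are closest to ours. For a scalar response, Chen et al. [5] proved that functional sliced inverse regression attains the rate found by Hall and Horowitz [12] for functional linear regression, and that this rate is minimax. They assume spaced eigenvalues and a minimum degree of smoothness. For nonlinear dimension reduction, Choi, Tang and Li [6] used eigenvalue decay to improve the $n^{-1/4}$ rate of Li and Song [13] to nearly $n^{-1/3}$. All these rates are slower than $n^{-1/2}$, and none of them improves when the response becomes more informative.

Yet a noisy curve can determine the sufficient predictors exactly. Delaigle and Hall [9] found the analogous phenomenon in classification. We show how WIRE benefits from it, and by how much. Write $\nu^2$ for the fraction of the variance of the sufficient predictors left unexplained by regularized kernel regression on $Y$. Intuitively, the residual of this regression depends only on the responses and the sufficient predictors, so it is uncorrelated with the rest of $X$. It therefore acts as a noise of variance $\nu^2$, which is averaged over the sample, and it creates no bias.

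We obtain three results.

1. Under the assumptions of [14] and finite fourth moments, a modified WIRE has rate $n^{-\beta/(2\beta+2)}$ for all $\beta>0$.
2. Under linearity, coverage, smoothness and moment conditions, we prove a finite-sample bound whose variance term is proportional to $\nu^2$. It needs no range condition on the response side and no eigenvalue spacing.
3. For sub-Gaussian predictors and polynomial spectra we optimize this bound. For the linear response kernel we prove a matching lower bound, with no logarithmic gap.

A factor like $\nu^2$ appears in the work of Ma and Li [17] on finite-dimensional Gaussian canonical correlation analysis. Their bound also has a remainder of order $(p_1+p_2)^2/n^2$, where $p_1,p_2$ are the two dimensions. Our rates need a response dimension proportional to $n$, so such a remainder cannot be allowed. We avoid it by using the conditional independence in the model. For kernel ridge regression, where no transformation of the response is estimated, the passage from noisy to noiseless rates and the accompanying saturation were studied by Cui et al. [7] and Long, Peng and Wu [16]. Our tools include spectral regularization [2], the effective dimension [4], and the residual argument of Davis and Kahan [8].

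Section 2 defines the estimator. Sections 3, 4 and 5 present the three results in order, and the Appendix contains the proofs. Throughout, $d$ is known, the curves are fully observed, and the tuning constants are nonrandom.

## 2. WIRE and its regularization

Let $\mathcal H_X$ and $\mathcal H_Y$ be separable Hilbert spaces, and let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $E\|X\|^2<\infty$. Without loss of generality, $EX=0$ and $\Sigma=\mathrm{var}(X)$ is injective. Let $\kappa$ be a continuous positive definite kernel on $\mathcal H_Y$ with RKHS $\mathcal M_Y$ and $E\kappa(Y,Y)<\infty$. Put
$$M=E[\kappa(\cdot,Y)\otimes\kappa(\cdot,Y)],\qquad \Sigma_{XY}=E[X\otimes\kappa(\cdot,Y)]=\Sigma_{YX}^* .$$
The sample versions are $\hat\Sigma$, $\hat\Sigma_{XY}$ and $\hat M$. In the first two, $X$ is centered at its sample mean. At the population level, WIRE uses the eigenfunctions of
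$$\Lambda=\Sigma^{\dagger1/2}\Sigma_{XY}M^\dagger\Sigma_{YX}\Sigma^{\dagger1/2},$$
where $\dagger$ denotes the Moore–Penrose inverse.

**Definition 1.** For $\epsilon,\epsilon'>0$, let $G=\hat\Sigma\vee\epsilon$ be obtained by applying $t\mapsto\max(t,\epsilon)$ to the spectrum of $\hat\Sigma$. Let $(\hat\lambda_i,\hat f_i)$ be the eigenvalues, in decreasing order, and the unit eigenfunctions of
$$\hat\Lambda=G^{-1/2}\hat\Sigma_{XY}(\hat M+\epsilon'I)^{-1}\hat\Sigma_{YX}G^{-1/2}.$$
The *floored WIRE* consists of $\hat h_i=G^{-1/2}\hat f_i$, $i\le d$, and their span $\hat{\mathcal S}$.

The original WIRE uses $G=\hat\Sigma+\epsilon I$. The floor leaves the large eigenvalues unchanged, which lets the bias keep decreasing as the smoothness increases.

## 3. Convergence rates under the original smoothness condition

We begin with the setting and the estimands of [14].

**Assumption 1.**

1. $E\|X\|^4<\infty$ and $E\kappa(Y,Y)^2<\infty$.
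2. $\Sigma_{XY}=\Sigma^{1+\beta}DM$ for some $\beta>0$ and some bounded operator $D$.
3. $\Lambda$ has rank $d$, and its nonzero eigenvalues $\lambda_1>\dots>\lambda_d$ are simple.

Assumption 11 of [14] has $M^{1+\beta}$ in place of $M$, so it implies part 2. It lists only second moments. We require fourth moments so that the sample operators are root-$n$ consistent. Let $f_i$ be the unit eigenfunctions of $\Lambda$, and let $h_i=\Sigma^{\dagger1/2}f_i$.

**Theorem 1.** *Under Assumption 1, take $\epsilon=n^{-1/(2\beta+2)}$ and $\epsilon'=n^{-1/2}$. With a suitable choice of signs, the floored WIRE satisfies, for $i\le d$,*
$$\|\hat h_i-h_i\|=O_P\big(n^{-\frac{\beta}{2\beta+2}}\big),\qquad \|\Sigma^{1/2}(\hat h_i-h_i)\|=O_P\big(n^{-\frac{2\beta+1}{4\beta+4}}\big),\qquad \hat\lambda_i-\lambda_i=O_P(n^{-1/2}).$$

The middle quantity is the root mean squared error of the sufficient predictor at a new observation. The bound optimized in Section 9 of [14] contains the terms $n^{-1/2}\epsilon^{-1}+\epsilon^{\min(1,\beta-1)}$, whereas our first rate balances $n^{-1/2}\epsilon^{-1}+\epsilon^\beta$. It is therefore faster for every $\beta>1$. Its exponent is $1/3$ at $\beta=2$ and tends to $1/2$.

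## 4. Weak residual variance and the main bound

From now on, $\mathcal S_{Y|X}$ exists and has dimension $d$. Choose $B:\mathbb R^d\to\mathcal H_X$ with range $\mathcal S_{Y|X}$ and $B^*\Sigma B=I$, and write
$$\eta=B^*X,\qquad Z=X-\Sigma B\eta .\tag{4.1}$$
For a subspace $\mathcal V$ of dimension at most $d$ and $0\le\gamma\le1/2$, we use the loss
$$\ell_\gamma(\mathcal V)=\max_{|v|=1}\ \min_{h\in\mathcal V}\|\Sigma^\gamma(Bv-h)\| .$$
The loss $\ell_{1/2}$ is the sine of the largest canonical angle between the true and the estimated predictors. Under the next assumption, $\ell_0$ is equivalent to the operator-norm distance between the projections onto $\mathcal V$ and $\mathcal S_{Y|X}$. Fix $L\ge1$ and $\beta>0$.

**Assumption 2.**

1. $E(X|\eta)$ is linear in $\eta$.
2. $\|\Sigma\|\le L$, and $B=\Sigma^\beta B_\beta$ for an operator with $\|B_\beta\|\le L$.
3. $\kappa=1+\kappa_0$ for a positive definite kernel $\kappa_0$, and $E\kappa(Y,Y)\le L$.

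The added constant in part 3 ensures that $1\in\mathcal M_Y$, with norm at most one.

**Assumption 3.**

(a) For all $h$, $E\langle h,X\rangle^4\le L\langle h,\Sigma h\rangle^2$ and $E(\langle h,Z\rangle^2|\eta)\le L\langle h,\Sigma h\rangle$.

(b) Part (a) holds and, for all $h$, both $Ee^{\langle h,X\rangle}$ and $E(e^{\langle h,Z\rangle}|\eta)$ are at most $e^{L\langle h,\Sigma h\rangle}$.

The second inequality in (a) follows from the constant conditional variance assumption used in [14] for second-order methods. A Gaussian $X$ satisfies (b) with $L=3$.

**Definition 2.** The *weak residual variance* at level $t>0$ is
$$\nu^2(t)=\max_{|v|=1}\ \min_{g\in\mathcal M_Y}\big\{E[v^T\eta-g(Y)]^2+t\|g\|^2_{\mathcal M_Y}\big\}.$$

Solving the minimization shows that $1-\nu^2(t)$ is the smallest eigenvalue of $B^*\Sigma_{XY}(M+tI)^{-1}\Sigma_{YX}B$. Thus $\nu^2(t)<1$ is the usual coverage condition. If $\mathcal M_Y$ is dense in $L_2(P_Y)$, then $\nu^2(t)$ decreases to $\|E\,\mathrm{var}(\eta|Y)\|$ as $t\downarrow0$. This limit is zero exactly when $Y$ determines $\eta$.

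Define the effective dimensions
$$N_X(t)=\mathrm{tr}[\Sigma(\Sigma+tI)^{-1}],\qquad N_Y(t)=\mathrm{tr}[M(M+tI)^{-1}].$$
The following is our main bound.

**Theorem 2.** *Let $\delta,\lambda_0\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $(\delta,\lambda_0,d,\beta,L)$, with the following property. Suppose that Assumption 2 holds, that $n\ge n_0$ and $\epsilon,\epsilon'\in(0,1]$, and that*
$$\nu^2(\epsilon')\le1-\lambda_0,\qquad N_Y(\epsilon')\le cn .$$
*Suppose also that either Assumption 3(a) holds and $N_X(\epsilon)^2\le cn$, or Assumption 3(b) holds and $N_X(\epsilon)\le cn$. Then, with probability at least $1-\delta$, the floored WIRE satisfies, for all $\gamma\in[0,1/2]$,*
$$\ell_\gamma^2(\hat{\mathcal S})\le C\epsilon^{2\gamma}\Big\{\epsilon^{2\beta}+\Big(\epsilon+\frac{\nu^2(\epsilon')}{\epsilon}\Big)\frac{N_X(\epsilon)}n\Big\}.\tag{4.2}$$
*The original WIRE satisfies the same bound with $\beta$ replaced by $\min(\beta,1/2)$.*

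The quantity $N_Y(\epsilon')$ does not occur in (4.2). Decreasing $\epsilon'$ therefore only improves the bound, until the response smoother uses a fixed fraction of the $n$ degrees of freedom.

The theorem also dispenses with the condition $\mathrm{ran}(\Sigma_{YX})\subseteq\mathrm{ran}(M)$ of [14]. That condition fails, for example, in the scalar Gaussian linear model with a Gaussian response kernel. There it would force the unbounded function $E(\eta|Y)$ to belong to an RKHS of bounded functions.

## 5. Optimal tuning constants and the minimax rate

Fix $a,b>1$, $r\in(0,1]$ and $\sigma_0\in(0,1)$. For $\sigma\in[0,\sigma_0]$, let $\mathcal P(\sigma)$ be the class of distributions that satisfy Assumptions 2 and 3(b) and
$$\lambda_j(\Sigma)\le Lj^{-a},\qquad \lambda_j(M)\le Lj^{-b},\qquad \nu^2(t)\le\sigma^2+Lt^r\quad(0<t\le1),$$
where $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. The number $\sigma$ may be zero and may depend on $n$. Put $\nu_n^2=\sigma^2+n^{-br}$ and
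$$\rho_n(\gamma)=\Big(\frac{\nu_n^2}n\Big)^{\frac{2a(\beta+\gamma)}{2a\beta+a+1}}+\frac{\nu_n^{1+2\gamma-1/a}}n+n^{-2a\gamma-a\min(2\beta,1)} .\tag{5.1}$$

**Theorem 3.** *For each $\delta\in(0,1)$ there are constants $C_1,C,n_0$, not depending on $\sigma$, such that the floored WIRE with*
$$\epsilon'=C_1n^{-b},\qquad \epsilon=\max\Big[C_1n^{-a},\ \min\big\{\nu_n,(\nu_n^2/n)^{\frac a{2a\beta+a+1}}\big\}\Big]$$
*satisfies, for $n\ge n_0$ and $\gamma\in[0,1/2]$,*
$$\sup_{P\in\mathcal P(\sigma)}P\{\ell^2_\gamma(\hat{\mathcal S})>C\rho_n(\gamma)\}\le\delta .$$
*If $\beta\le1/2$, the same holds for the original WIRE.*

For the linear response kernel, no estimator can do better.

**Theorem 4.** *Let $\mathcal H_X$ and $\mathcal H_Y$ be infinite-dimensional, let $\kappa(y,y')=1+\langle y,y'\rangle$, and let $L$ exceed a constant depending only on $(a,b,d)$. There is $c>0$, not depending on $\sigma$, such that for $n\ge2$ and $\gamma\in[0,1/2]$,*
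$$\inf_{\tilde{\mathcal S}}\ \sup_{P\in\mathcal P(\sigma)}P\{\ell^2_\gamma(\tilde{\mathcal S})\ge c\rho_n(\gamma)\}\ge1/2 .$$
*The infimum is over all estimated subspaces of dimension at most $d$.*

The term $n^{-br}$ in $\nu_n^2$ is the price of not knowing which function of $Y$ recovers $\eta$. It enters (5.1) exactly as an independent noise of that variance would.

For fixed $\sigma>0$, we have $\rho_n(0)\asymp n^{-2a\beta/(2a\beta+a+1)}$. This is the exponent of Chen et al. [5], whose coefficient decay $j^{-\beta'}$ corresponds to $2\beta'-1=2a\beta$. Here $N_X(\epsilon)^2=o(n)$, so Assumption 3(a) suffices for the upper bound. We allow functional responses, every $\beta>0$ and tied eigenvalues. On the other hand, [5] uses a coordinatewise smoothness class and does not bound the conditional variance.

For $\sigma=0$, we have $\rho_n(0)\asymp n^{-s}$, where
$$s=\min\Big\{(1+br)\frac{2a\beta}{2a\beta+a+1},\ \ 1+\frac{br(a-1)}{2a},\ \ 2a\beta,\ \ a\Big\}.$$
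This always exceeds $2a\beta/(2a\beta+a+1)$. The central subspace is estimated faster than $n^{-1/2}$ when $2a\beta>\max\{1,(a+1)/(br)\}$.

**Example.** Let $\mathcal H_X=\mathcal H_Y=L_2[0,1]$ and $d=1$, and use the linear kernel. Let $X$ and $\varepsilon$ be independent Brownian motions, and let
$$Y=\eta\,1_{(1/2,1]}+\varepsilon .$$
Then $a=b=2$. Consider $g(y)=w^{-1}\big(\int_{1/2}^{1/2+w}y-\int_{1/2-w}^{1/2}y\big)$. It satisfies $E[\eta-g(Y)]^2=2w/3$ and $\|g\|^2=2/w$. Taking $w=\sqrt t/2$ gives $\nu^2(t)\le5\sqrt t$, so $\sigma=0$ and $r=1/2$.

If $\beta=5/4$, Theorem 3 bounds $\ell_0$ and $\ell_{1/2}$ by multiples of $n^{-5/8}$ and $n^{-7/8}$. The minimax rates for fixed $\sigma>0$ are $n^{-5/16}$ and $n^{-7/16}$. Both exponents double, although the noise in the response does not shrink and the estimator is not told where the jump is.

## Appendix: Proofs

### A.1. Two deterministic lemmas

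In this subsection $B$ is any operator with $B^*\Sigma B=I$, and $\eta,Z$ are given by (4.1). Define maps into $\mathbb R^n$ by
$$(\mathbf Xh)_i=n^{-1/2}\langle h,X_i\rangle,\qquad(\mathbf Zh)_i=n^{-1/2}\langle h,Z_i\rangle,\qquad(\Phi g)_i=n^{-1/2}g(Y_i).$$
With $\mathbf T=\mathbf XB$, we have $\mathbf X=\mathbf TB^*\Sigma+\mathbf Z$. Let $J$ be the $n\times n$ centering matrix, and put
$$H_0=\Phi(\hat M+\epsilon'I)^{-1}\Phi^*,\qquad H=JH_0J .$$
Since $\hat M=\Phi^*\Phi$, we have $0\le H\le I$. Moreover, $\hat\Sigma=\mathbf X^*J\mathbf X$ and $\hat\Lambda=G^{-1/2}\mathbf X^*H\mathbf XG^{-1/2}$.

Write $\Omega=G-\hat\Sigma$, $\Sigma_\epsilon=\Sigma+\epsilon I$ and $S=B^*\hat\Sigma B$. Both lemmas are stated on the event
$$\|S-I\|\le\tfrac12,\qquad\|\Sigma_\epsilon^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\epsilon^{-1/2}\|\le\tfrac12 .\tag{A.1}$$
Either choice of $G$ satisfies $G\ge(\hat\Sigma+\epsilon I)/2$, so (A.1) implies $\Sigma_\epsilon\le4G$. Set
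$$\tilde B=BS^{-1/2},\quad F=G^{1/2}\tilde B,\quad\mathbf U=J\mathbf TS^{-1/2},\quad\Theta=\mathbf U^TH\mathbf U,\quad\mathbf R=H\mathbf U-\mathbf U\Theta,$$
$$\Delta_0=\|H^{1/2}\mathbf Z\Sigma_\epsilon^{-1/2}\|^2,\qquad\Delta_1=\|\Sigma_\epsilon^{-1/2}\mathbf Z^*\mathbf R\|_{\rm HS}+\|\Sigma_\epsilon^{-1/2}\Omega\tilde B\|_{\rm HS}.$$

**Lemma 1.** *On (A.1), for either choice of $G$:*

1. $\|\mathbf R\|^2_{\rm HS}\le2\,\mathrm{tr}[\mathbf T^TJ(I-H_0)J\mathbf T]$.
2. $\hat\lambda_{d+1}\le4\Delta_0$ *and* $\|\hat\Lambda F-F\Theta\|_{\rm HS}\le2\Delta_1$.
3. *If $\Theta\ge\lambda_*I$ and $\Delta_0\le\lambda_*/8$ for some $\lambda_*>0$, then $\ell_\gamma(\hat{\mathcal S})\le12\lambda_*^{-1}\epsilon^{\gamma-1/2}\Delta_1$.*

*Proof.* Since $\mathbf U^T\mathbf U=I$ and $H^2\le H$,
$$\mathbf R^T\mathbf R=\mathbf U^TH^2\mathbf U-\Theta^2\le\Theta-\Theta^2\le I-\Theta=S^{-1/2}\mathbf T^TJ(I-H_0)J\mathbf TS^{-1/2}.$$
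This gives part 1.

On the subspace $\{h:B^*\Sigma h=0\}$, which has codimension $d$, we have $\mathbf Xh=\mathbf Zh$. There $\|H^{1/2}\mathbf Xh\|^2\le4\Delta_0\langle h,Gh\rangle$, and the min–max principle bounds $\hat\lambda_{d+1}$.

Next, $J\mathbf R=\mathbf R$ and $\mathbf U^T\mathbf R=0$, so $\mathbf T^T\mathbf R=0$ and $\mathbf X^*\mathbf R=\mathbf Z^*\mathbf R$. Also $\mathbf X^*H\mathbf X\tilde B=\mathbf X^*H\mathbf U$ and $\hat\Sigma\tilde B=\mathbf X^*\mathbf U$. We obtain the exact identity
$$\hat\Lambda F-F\Theta=G^{-1/2}(\mathbf Z^*\mathbf R-\Omega\tilde B\Theta).$$
Part 2 follows from $\|\Theta\|\le1$ and $\|G^{-1/2}\Sigma_\epsilon^{1/2}\|\le2$.

For part 3, let $\Pi$ project onto $\mathrm{span}(\hat f_1,\dots,\hat f_d)$. If $\Theta v=tv$, then $t-\hat\lambda_{d+1}\ge\lambda_*/2$, and therefore
$$\|(I-\Pi)Fv\|\le2\lambda_*^{-1}\|(\hat\Lambda-t)Fv\|.$$
Summing squares over an eigenbasis of $\Theta$ gives $\|(I-\Pi)F\|\le4\Delta_1/\lambda_*$. The operator $\check B=G^{-1/2}\Pi FS^{1/2}$ has range in $\hat{\mathcal S}$, and $B-\check B=G^{-1/2}(I-\Pi)FS^{1/2}$. Hence $\|\Sigma_\epsilon^{1/2}(B-\check B)\|\le12\Delta_1/\lambda_*$. Finally, $\|\Sigma^\gamma\Sigma_\epsilon^{-1/2}\|\le\epsilon^{\gamma-1/2}$. ∎

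For the floored WIRE, let $Q=1_{[0,\epsilon)}(\hat\Sigma)$. Then $0\le\Omega\le\epsilon Q$, and
$$\|\Sigma_\epsilon^{-1/2}\Omega h\|\le\epsilon^{1/2}\|Qh\| .\tag{A.2}$$

**Lemma 2.** *Let $G=\hat\Sigma\vee\epsilon$, $h=\Sigma^\beta w$ and $L\ge\max(1,\|\Sigma\|)$. Put $q=\lceil\beta\rceil$ and $u_l=\Sigma^{\beta-l}1_{[\epsilon,\infty)}(\Sigma)w$. On (A.1),*
$$\|Qh\|\le2\epsilon^\beta\|w\|+2\epsilon^{1/2}\sum_{l=1}^q\epsilon^{l-1}\|\Sigma_\epsilon^{-1/2}(\hat\Sigma-\Sigma)u_l\| .$$
*Moreover, $\epsilon^{l-1}\|\Sigma^\gamma u_l\|\le(\epsilon^{\beta+\gamma-1}+L^\beta)\|w\|$ for $l\ge1$ and $\gamma\in\{0,1/2\}$.*

*Proof.* We have $Q\Sigma_\epsilon Q\le4QGQ=4\epsilon Q$, so $\|Q\Sigma_\epsilon^{1/2}\|\le2\epsilon^{1/2}$. Since $u_{l-1}=\hat\Sigma u_l+(\Sigma-\hat\Sigma)u_l$,
$$\|Qu_{l-1}\|\le\epsilon\|Qu_l\|+2\epsilon^{1/2}\|\Sigma_\epsilon^{-1/2}(\hat\Sigma-\Sigma)u_l\| .$$
Iterate this inequality, and use $\|h-u_0\|\le\epsilon^\beta\|w\|$ and $\epsilon^q\|u_q\|\le\epsilon^\beta\|w\|$. The last assertion holds because $\epsilon^{l-1}t^{\beta+\gamma-l}\le t^{\beta+\gamma-1}$ for $\epsilon\le t\le L$. ∎

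### A.2. Proof of Theorem 1

Here $\Lambda=\Sigma^{1/2+\beta}DMD^*\Sigma^{1/2+\beta}$, so $h_i\in\mathrm{ran}(\Sigma^\beta)$. Let $B=(h_1,\dots,h_d)$, which satisfies $B^*\Sigma B=I$. The range of $\Sigma^{1/2+\beta}DM^{1/2}$ is spanned by the $f_i$. Hence $\mathrm{ran}(\Sigma_{XY})\subseteq\mathrm{ran}(\Sigma B)$, and $(I-\Sigma BB^*)\Sigma_{XY}=0$.

The moment conditions make $\hat\Sigma$, $\hat\Sigma_{XY}$ and $\hat M$ root-$n$ consistent. Since $n^{-1/2}=\epsilon^{\beta+1}=o(\epsilon)$, the event (A.1) has probability tending to one. Furthermore, the following are all $O_P(n^{-1/2})$:
$$S-I,\qquad \mathbf Z^*J\Phi=(I-\Sigma BB^*)\hat\Sigma_{XY},\qquad\mathbf Z^*J\mathbf T=(I-\Sigma BB^*)\hat\Sigma B .$$

Let $\Psi=D^*\Sigma^{1+\beta}B$. Then $\Sigma_{YX}B=M\Psi$ and $\Psi^*M\Psi=\mathrm{diag}(\lambda_i)$. Since $\hat\Sigma_{YX}B=\hat M\Psi+O_P(n^{-1/2})$ and $\epsilon'=n^{-1/2}$, the operator $\hat\Psi=(\hat M+\epsilon'I)^{-1}\hat\Sigma_{YX}B$ is $O_P(1)$. Consequently,
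$$\mathbf T^TH\mathbf T=B^*\hat\Sigma_{XY}\hat\Psi=\Psi^*\hat M\hat\Psi+O_P(n^{-1/2})=\Psi^*(\hat\Sigma_{YX}B-\epsilon'\hat\Psi)+O_P(n^{-1/2}).$$
Thus $\Theta=\mathrm{diag}(\lambda_i)+O_P(n^{-1/2})$.

We also have $\mathbf Z^*H\mathbf T=\mathbf Z^*J\Phi\hat\Psi=O_P(n^{-1/2})$, and so $\mathbf Z^*\mathbf R=O_P(n^{-1/2})$. Lemma 2 with $\gamma=0$ gives
$$\|Qh_i\|=O_P\{\epsilon^\beta+n^{-1/2}(\epsilon^{\beta-1}+1)\}=O_P(\epsilon^\beta).$$
Put $\xi=\epsilon^{\beta+1/2}$, so that $\xi^2\le n^{-1/2}\le\xi$. These bounds and (A.2) yield
$$\Delta_1=O_P(\xi),\qquad\Delta_0\le\frac{\|\mathbf Z^*J\Phi\|^2}{\epsilon\epsilon'}=o_P(1),\qquad F^*F=I+\tilde B^*\Omega\tilde B=I+O_P(\xi^2).$$

By Lemma 1, the $i$th column $F_i$ of $F$ satisfies $\|(\hat\Lambda-\lambda_i)F_i\|=O_P(\xi)$. So $\hat\Lambda$ has an eigenvalue within $O_P(\xi)$ of each $\lambda_i$. Because $\hat\lambda_{d+1}=o_P(1)$, with probability tending to one these eigenvalues are $\hat\lambda_1,\dots,\hat\lambda_d$, in order. Every eigenvalue other than $\hat\lambda_i$ is then bounded away from $\lambda_i$.

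The component of $F_i$ orthogonal to $\hat f_i$ is therefore $O_P(\xi)$. After a choice of sign, $\langle F_i,\hat f_i\rangle=1+O_P(\xi^2)$. It follows that
$$\hat\lambda_i=\langle F_i,\hat\Lambda F_i\rangle+O_P(\xi^2)=\Theta_{ii}+O_P(\xi^2)=\lambda_i+O_P(n^{-1/2}).$$
It also follows that $\|\Sigma_\epsilon^{1/2}(\hat h_i-\tilde Be_i)\|\le2\|\hat f_i-F_i\|=O_P(\xi)$, where $e_i$ is the $i$th coordinate vector. Since $\|\tilde Be_i-h_i\|=O_P(n^{-1/2})$, the two remaining errors are $O_P(\epsilon^{-1/2}\xi)$ and $O_P(\xi)$, as asserted. ∎

### A.3. Proof of Theorem 2

Write $N=N_X(\epsilon)$, $\nu^2=\nu^2(\epsilon')$ and $\mathcal F=\sigma\{(\eta_i,Y_i):i\le n\}$, and take $c\le1$. The matrices $H,S,\Theta,\mathbf R$ are $\mathcal F$-measurable. By conditional independence, given $\mathcal F$ the $Z_i$ are independent, and $Z_i$ has the conditional law of $Z$ given $\eta=\eta_i$. By linearity, this law has mean zero.

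Let $W_i=\Sigma_\epsilon^{-1/2}Z_i$. Every linear functional of $Z$ is a linear functional of $X$, and $\mathrm{var}(Z)\le\Sigma$. Assumption 3(a) and Minkowski's inequality in an orthonormal basis therefore give
$$E(\|W_i\|^2|\mathcal F)\le LN,\qquad E\|W_i\|^4\le LN^2,\qquad E\|\Sigma_\epsilon^{-1/2}X\|^4\le LN^2.\tag{A.3}$$

Under Assumption 3(b) we use three results from Vershynin [18, Sections 8.6, 8.7 and 9.2]. They are dimension-free, and so extend to Hilbert spaces by finite-dimensional approximation.

- *Covariance estimation.* Suppose every linear functional of a centered vector with covariance $\Gamma$ has sub-Gaussian norm at most $K$ times its standard deviation. Then its sample second moment has expected operator-norm error at most $CK^4\{(\|\Gamma\|\,\mathrm{tr}\,\Gamma/n)^{1/2}+\mathrm{tr}\,\Gamma/n\}$.
- *Talagrand's comparison.* Suppose the increments of a centered process have sub-Gaussian norms at most $K$ times the $L_2$ norms of the increments of a centered Gaussian process. Then its expected supremum is at most $CK$ times that of the Gaussian process.
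- *Chevet's inequality.* For a standard Gaussian matrix $\mathbf G$, $E\|A_1\mathbf GA_2\|\le C(\|A_1\|_{\rm HS}\|A_2\|+\|A_1\|\|A_2\|_{\rm HS})$.

Each of the five steps below excludes an event of probability at most $\delta/5$, by Markov's inequality.

*Step 1: the event (A.1).* Fourth moments give $E\|S-I\|\le Cn^{-1/2}$. Consider the second norm in (A.1). Centering contributes at most $N/n$ to its expectation. The rest is at most $(LN^2/n)^{1/2}$ in case (a), by (A.3). In case (b) it is at most $C(N/n)^{1/2}$, by the covariance bound applied to $\Sigma_\epsilon^{-1/2}X$. So (A.1) holds with the required probability when $c$ is small and $n_0$ is large.

*Step 2: a lower bound for $\Theta$.* Let $\Psi=(M+\epsilon'I)^{-1}\Sigma_{YX}B$ and $g_l=\Psi e_l$. The function $g_l$ is the minimizer in Definition 2 for $v=e_l$, and
$$\lambda_0I\le\Psi^*\Sigma_{YX}B=\Psi^*(M+\epsilon'I)\Psi\le I .$$
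In particular $Eg_l(Y)^2\le1$. By Hölder's inequality, the products of $g_l(Y)$ with the coordinates of $\eta$ have bounded moments of order $4/3$.

The inequality of von Bahr and Esseen [19] states that $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. It gives $E\|\Psi^*(\hat\Sigma_{YX}-\Sigma_{YX})B\|\le Cn^{-1/4}$; the centering term contributes only $O(n^{-1/2})$. Also, $E\,\mathrm{tr}[\Psi^*(\hat M+\epsilon'I)\Psi]\le d$.

With the required probability, the Cauchy–Schwarz inequality therefore gives, for all unit $v$,
$$v^T\mathbf T^TH\mathbf Tv\ge\frac{\langle\Psi v,\hat\Sigma_{YX}Bv\rangle^2}{\langle\Psi v,(\hat M+\epsilon'I)\Psi v\rangle}\ge\frac{(\lambda_0/2)^2}{10d/\delta}=:2\lambda_* .$$
On (A.1), this implies $\Theta\ge\lambda_*I$. The constant $\lambda_*$ does not depend on $c$.

*Step 3: an upper bound for $\Delta_0$.* Let $\varphi(t)=t/(t+\epsilon')$, and let $\{\psi_j\}$ be an eigenbasis of $M$. Two applications of Jensen's inequality give
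$$E\,\mathrm{tr}H\le E\,\mathrm{tr}\,\varphi(\hat M)\le\sum_jE\varphi(\langle\psi_j,\hat M\psi_j\rangle)\le N_Y(\epsilon')\le cn.$$

In case (a), write $\Delta_0=\|A\|$ with $A=n^{-1}\sum_{i,j}H_{ij}W_i\otimes W_j$. Then $\|E(A|\mathcal F)\|\le L\,\mathrm{tr}H/n$. By (A.3), the conditionally centered diagonal sum has expected squared Hilbert–Schmidt norm at most $LN^2/n$. For the off-diagonal sum, the same quantity is at most
$$2n^{-2}L^2N^2\,E\sum_{i\ne j}H_{ij}^2\le2L^2N^2/n.$$
Hence $E\Delta_0\le C\sqrt c$.

In case (b), condition on $\mathcal F$, and consider the process $(v,h)\mapsto v^TH^{1/2}\mathbf Z\Sigma_\epsilon^{-1/2}h$ on the product of the unit balls. For arbitrary $x_1,\dots,x_n\in\mathcal H_X$,
$$E\Big(\exp\sum_i\langle x_i,Z_i\rangle\,\Big|\,\mathcal F\Big)\le\exp\Big(L\sum_i\langle x_i,\Sigma x_i\rangle\Big).$$
So Talagrand's comparison applies, with the $Z_i$ replaced by independent $N(0,\Sigma)$ elements. Chevet's inequality then gives
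$$E(\Delta_0^{1/2}|\mathcal F)\le Cn^{-1/2}\{(\mathrm{tr}H)^{1/2}+N^{1/2}\},$$
and so $E\Delta_0^{1/2}\le C\sqrt c$.

In either case, $\Delta_0\le\lambda_*/8$ with the required probability when $c$ is small.

*Step 4: the first term of $\Delta_1$.* For $y\in\mathbb R^n$,
$$y^T(I-H_0)y=\min_g\{|y-\Phi g|^2+\epsilon'\|g\|^2\}.$$
Take $y=J\mathbf Te_l$ and $g=g_l-e_l^T\bar\eta$, where $\bar\eta$ is the sample mean. Then $y-\Phi g=\mathbf Te_l-\Phi g_l$, and
$$E[y^T(I-H_0)y]\le E[e_l^T\eta-g_l(Y)]^2+2\epsilon'\|g_l\|^2+2\epsilon'/n\le2\nu^2+2\epsilon'/n .$$
Since $Eg(Y)^2\le L\|g\|^2$ for every $g\in\mathcal M_Y$,
$$\nu^2\ge\min_x\{(1-x)^2+\epsilon'x^2/L\}\ge\epsilon'/(L+1).$$
The trace in part 1 of Lemma 1 thus has expectation at most $C\nu^2$. That part uses only the $\mathcal F$-measurable event $\|S-I\|\le1/2$. On this event,
$$E(\|\Sigma_\epsilon^{-1/2}\mathbf Z^*\mathbf R\|^2_{\rm HS}\,|\,\mathcal F)\le LN\|\mathbf R\|^2_{\rm HS}/n .$$
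Hence $\|\Sigma_\epsilon^{-1/2}\mathbf Z^*\mathbf R\|^2_{\rm HS}\le C\nu^2N/n$ with the required probability.

*Step 5: the second term of $\Delta_1$.* For nonrandom $u$, (A.3) and the Cauchy–Schwarz inequality give
$$E\|\Sigma_\epsilon^{-1/2}(\hat\Sigma-\Sigma)u\|\le C(N/n)^{1/2}\|\Sigma^{1/2}u\| .$$
Apply Lemma 2 with $\gamma=1/2$ to each column of $B$, and use $N\le n$. With the required probability, $\|QB\|_{\rm HS}\le C\{\epsilon^\beta+(\epsilon N/n)^{1/2}\}$. By (A.2) and Step 4,
$$\Delta_1^2\le C\{\epsilon^{2\beta+1}+(\epsilon^2+\nu^2)N/n\}.$$
Part 3 of Lemma 1 now gives (4.2).

For the original WIRE, $\Omega=\epsilon I$. Step 5 is then replaced by the deterministic bound $\epsilon\|\Sigma_\epsilon^{-1/2}\Sigma^\beta\|\le C\epsilon^{1/2+\min(\beta,1/2)}$. ∎

### A.4. Proof of Theorem 3

The eigenvalue bounds give $N_X(t)\le Ct^{-1/a}$ and $N_Y(t)\le Ct^{-1/b}$. Take $\lambda_0=(1-\sigma_0^2)/2$, and choose $C_1$ so large that both effective dimensions are at most $cn$. For large $n$, Theorem 2 applies and $\nu^2(\epsilon')\le C\nu_n^2$. Its bound is at most a constant times the sum of
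$$T_1(\epsilon)=\epsilon^{2\beta+2\gamma},\qquad T_2(\epsilon)=\epsilon^{2\gamma+1-1/a}/n,\qquad T_3(\epsilon)=\nu_n^2\epsilon^{2\gamma-1-1/a}/n .$$
The first two functions increase and the third decreases. With $\epsilon_1=(\nu_n^2/n)^{a/(2a\beta+a+1)}$, the sum is therefore at most
$$(T_1+T_3)(\epsilon_1)+(T_2+T_3)(\nu_n)+(T_1+T_2)(C_1n^{-a}).$$
Up to constants, these are the three terms of (5.1). ∎

### A.5. Proof of Theorem 4

For an integer $m\ge1$ and $\iota\in\{0,1\}$, put $\mu=m^{-a}$. Let $\theta^2=\mu^{2\beta}$ if $\iota=0$, and $\theta^2=m\mu/n$ if $\iota=1$. In both cases $\theta\le1$. We shall prove the lower bound with $\mu^{2\gamma}\theta^2$ in place of $\rho_n(\gamma)$ whenever
$$m\ge2n\quad\text{or}\quad\theta^2\le\nu_n^2m/(n\mu).\tag{A.4}$$
This suffices, because the following four choices of $(\iota,m)$ satisfy (A.4):
$$\big(0,\lceil(n/\nu_n^2)^{1/(2a\beta+a+1)}\rceil\big),\qquad\big(1,\lceil\nu_n^{-1/a}\rceil\big),\qquad(0,2n),\qquad(1,2n).$$
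Up to constants, the first two give the first two terms of (5.1), and the last two give the third.

*Step 1: the models.* Let $\{\phi_j\}$ and $\{\psi_j\}$ be orthonormal bases of $\mathcal H_X$ and $\mathcal H_Y$. Put $\mathcal I=\{d+m+1,\dots,d+2m\}$, $k=2n+2$ and $\tau^2=n^{-br}$. The parameters are $u\in\mathbb R^{\mathcal I}$ and $w\in\mathbb R^k$.

Let $\zeta,\varepsilon,\xi_j$ and the coordinates of $\omega\in\mathbb R^k$ be independent standard normal variables. Define the coordinates $X^j=\langle X,\phi_j\rangle$ by
$$X^1=\zeta+\sqrt\mu\,\xi_1,\qquad X^j=\xi_j\ \ (2\le j\le d),\qquad X^j=\iota\zeta u_j+\sqrt\mu\,\xi_j\ \ (j\in\mathcal I),$$
and $X^j=j^{-a/2}\xi_j$ otherwise. With $h=\phi_1+\sum_{j\in\mathcal I}u_j\phi_j$, set
$$V=\langle h,X\rangle-\tau w^T\omega+\sigma\varepsilon,\qquad Y=V\psi_1+\sum_{j=2}^dX^j\psi_j+n^{-b/2}\sum_{j=1}^k\omega_j\psi_{d+j}.$$

*Step 2: membership in $\mathcal P(\sigma)$.* Suppose that $|u|\le4\theta$ and $|w|\le4$. The range of $B_0=(h,\phi_2,\dots,\phi_d)$ is a sufficient subspace. Since $X$ is Gaussian, every sufficient subspace $\mathcal S'$ satisfies $\mathrm{cov}(X,\langle Y,\psi_j\rangle)\in\Sigma\mathcal S'$. Taking $j\le d$ shows that $\mathrm{ran}(B_0)$ is the central subspace. Gaussianity also gives linearity and Assumption 3(b).

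On the coordinates $\{1\}\cup\mathcal I$, the covariance is $\phi_1\otimes\phi_1+\mu I$ if $\iota=0$, and $h\otimes h+\mu I$ if $\iota=1$. It has one eigenvalue in $[1,18]$ and $m$ eigenvalues equal to $\mu$. Since $\mu\le(d+2)^aj^{-a}$ for $j\in\mathcal I$, the bound on $\lambda_j(\Sigma)$ holds.

In both cases, $1\le\langle h,\Sigma h\rangle\le C$ and $\|\Sigma^{-\beta}h\|^2\le17$. For $\iota=0$ the last bound follows from $|u|\le4\mu^\beta$. For $\iota=1$ it holds because $h$ is an eigenfunction with eigenvalue at least one. Normalizing the first column of $B_0$ thus gives a $B$ that satisfies part 2 of Assumption 2.

The operator $M=1\oplus\mathrm{var}(Y)$ has bounded trace and rank at most $d+2n+3$. The min–max principle gives $\lambda_{d+2}(M)\le n^{-b}$. Hence $E\kappa(Y,Y)\le L$ and $\lambda_j(M)\le Lj^{-b}$.

A sufficient predictor of unit variance has the form $v_1\langle h,X\rangle+\sum_{j=2}^dv_jX^j$ with $|v|\le1$. We bound the objective in Definition 2 in two ranges of $t$.

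- If $t\ge n^{-b}$, use $g(Y)=v_1V+\sum_{j=2}^dv_jX^j$. The objective is at most $\sigma^2+16\tau^2+t$.
- If $t<n^{-b}$, add $v_1\tau w^T\omega$ to $g(Y)$. The objective is at most $\sigma^2+t+16t\tau^2n^b$.

Both are at most $\sigma^2+17t^r$. So the model belongs to $\mathcal P(\sigma)$.

*Step 3: the posterior of $u$.* Take independent priors $u\sim N(0,\theta^2I/m)$ and $w\sim N(0,I/k)$. Reveal the $\zeta_i$ in addition to the sample. Let $\mathbf x$ be the $n\times m$ matrix of the $X_i^j$, $j\in\mathcal I$, and let $\mathbf W$ be the $n\times k$ matrix of the observed vectors $\omega$.

Given $u$ and the $\zeta_i$, the rows of $\mathbf x$ are independent $N(\iota\zeta_iu,\mu I)$. Now condition also on $\mathbf W$ and the $X_i$, and integrate out $w$. The vector $(V_i-X_i^1)_{i\le n}$ is then $N(\mathbf xu,\Xi)$, where
$$\Xi=\sigma^2I+\tau^2\mathbf W\mathbf W^T/k .$$
No other factor of the likelihood involves $u$. The posterior of $u$ is therefore Gaussian, with precision matrix
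$$\alpha I+\mathbf x^T\Xi^{-1}\mathbf x,\qquad\alpha=m/\theta^2+\iota\sum_i\zeta_i^2/\mu .$$
By the choice of $\theta$, $E\alpha\le2m/\theta^2$.

If $m\ge2n$, at least half of the eigenvalues of $\mathbf x^T\Xi^{-1}\mathbf x$ vanish. Otherwise, use the inverse Wishart mean $E(\mathbf W\mathbf W^T)^{-1}=I/(k-n-1)$ to obtain
$$E\,\Xi^{-1}\le\min(\sigma^{-2},2\tau^{-2})I\le4\nu_n^{-2}I.$$
The matrix $\mathbf x$ is independent of $\mathbf W$, and $E\|\mathbf x\|_{\rm HS}^2=n(m\mu+\iota\theta^2)\le2nm\mu$. By (A.4),
$$E\,\mathrm{tr}(\mathbf x^T\Xi^{-1}\mathbf x)\le8nm\mu/\nu_n^2\le8m^2/\theta^2 .$$

In either case, Markov's inequality shows that, with probability at least $7/8$, at least $q=\lceil m/2\rceil$ eigenvalues of the precision matrix are at most $(32+256)m/\theta^2$.

By Anderson's inequality [1], a Gaussian law gives the largest mass to a ball of given radius when the ball is centered at the mean. On the above event, every ball of squared radius $c_0\theta^2$ thus has posterior probability at most
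$$P(\chi_q^2\le576c_0q)\le(576ec_0)^{q/2}\le1/8,$$
for a small absolute constant $c_0$.

The prior probability that $|u|>4\theta$ or $|w|>4$ is at most $1/8$. So, for every estimator $\hat u$, some model satisfying the restrictions of Step 2 has
$$P(|\hat u-u|^2>c_0\theta^2)\ge1/2 .\tag{A.5}$$

*Step 4: from subspaces to $u$.* Given $\tilde{\mathcal S}$, let $\hat u$ be the $\mathcal I$-coordinates of the unique member of $\tilde{\mathcal S}$ whose first $d$ coordinates are $e_1$. If there is no such unique member, put $\hat u=0$.

Let $\Pi_0$ project onto the coordinates $\{1,\dots,d\}\cup\mathcal I$. It commutes with $\Sigma$, and $\|\Sigma^\gamma x\|\ge\mu^\gamma\|\Pi_0x\|$. If $\ell_\gamma(\tilde{\mathcal S})<c_1\mu^\gamma\theta$, there is therefore an operator $\hat B:\mathbb R^d\to\tilde{\mathcal S}$ with
$$\|\Pi_0(\hat B-B_0)\|\le Cc_1\theta.$$
The matrix $A$ formed by the first $d$ coordinates of $\hat B$ satisfies $\|A-I\|\le Cc_1\theta\le1/2$ for small $c_1$. Thus $\mathrm{ran}(\hat B)=\tilde{\mathcal S}$, and $\hat u$ consists of the $\mathcal I$-coordinates of $\hat BA^{-1}e_1$. Since $|u|\le4$, it follows that $|\hat u-u|\le10Cc_1\theta$.

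Choose $c_1$ with $10Cc_1\le\sqrt{c_0}$. Then (A.5) gives $P\{\ell_\gamma(\tilde{\mathcal S})\ge c_1\mu^\gamma\theta\}\ge1/2$. ∎
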